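\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{alg}[theorem]{Algorithm}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Mirr}{\operatorname{Mirr}}
\newcommand{\Det}{\operatorname{Det}}
\newcommand{\Ran}{\operatorname{Ran}}

\title[Quasar convexity on the feasible set]{Quasar Convexity on the Feasible Set: Constraint Qualifications, Randomization and Oracle Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the minimization of a Lipschitz function of $n$ variables under a convex functional constraint given by a first-order oracle, when the objective is $\gamma$-quasar convex only on the feasible set. If the constraint satisfies an error bound with a known constant $\kappa$, a randomized switching method finds an $\eps$-solution with $O(\gamma^{-2}\eps^{-2})$ stochastic subgradients of the objective and $O(n\log(n\kappa/(\gamma\eps)))$ further calls to the constraint, although it may never see a feasible point. On the Euclidean ball and for $\eps\le 1/100$ we prove the following lower bounds. Deterministic methods need exponentially many calls in $n$, already for $\kappa=3$ and $\gamma=1$. The randomized bound is optimal up to a constant when $n\ge(\gamma\eps)^{-2}$ and $1024n\le\kappa\le\exp(2^n)$, and a polynomial dependence on $n$ is necessary even for $\kappa=12$. With a Slater margin $\sigma\le1/2$, the complexity in high dimension is $\Theta((\gamma\sigma\eps)^{-2})$. With no constraint qualification, it is exponential for randomized methods too.
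\end{abstract}

\maketitle

\section{Introduction}\label{sect:intro}

Non-smooth problems of the form $\min\{f(x):x\in Q,\ g(x)\le0\}$ are commonly solved by switching subgradient and mirror descent schemes \cite{Polyak,NY,Bayandina}. Such a scheme makes a \emph{productive} step along a subgradient of $f$ when $g(x)\le\eps$, and a \emph{non-productive} step along a subgradient of $g$ otherwise. For convex Lipschitz data it reaches accuracy $\eps$ in $O(\eps^{-2})$ steps. It needs no projection onto the feasible set $X$ and no constraint qualification.

Quasar convexity \cite{Hardt,Hinder} relaxes convexity to a single inequality between each point and one minimizer, called the center. It includes star-convexity \cite{LeeValiant}, and the usual analysis of mirror descent carries over to it \cite{Joulani}. In constrained problems the inequality is naturally required on $X$ only. Hardt, Ma and Recht \cite{Hardt} establish it for linear system identification on a convex subset of the parameters. Mart\'inez-Rubio \cite{Rubio} adopts it as the definition and obtains accelerated rates for smooth objectives, using projections onto $X$.

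Alkousa \cite{Alkousa} recently extended the switching schemes to non-smooth $\gamma$-quasar convex objectives, with the bound $O(\gamma^{-2}\eps^{-2})$. There the inequality is assumed on all of $Q$, with a center that minimizes $f$ over $Q$ and satisfies the constraints. Deleting the constraints therefore leaves the optimal value unchanged. The proofs would allow the center to be a constrained minimizer, but they use the inequality at infeasible points in an essential way. This leaves open whether a function that is quasar convex \emph{on its feasible set} can be minimized efficiently when that set is given by functional constraints.

In this paper we show that the answer depends on the constraint qualification and on whether the method is randomized. The table gives the number of first-order oracle calls for $1$-Lipschitz $f$ and $g$ on the Euclidean unit ball of $\R^n$, where $n\ge3$ and $\eps\le1/100$. The constants $\gamma,\sigma,\kappa$ are known to the method.

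\begin{center}
\small
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{l|c|c}
Assumption on $g$ & Deterministic & Randomized\\ \hline
Slater margin $\sigma\le\frac12$, large $n$ & $\Theta((\gamma\sigma\eps)^{-2})$ & $\Theta((\gamma\sigma\eps)^{-2})$\\
Error bound, $\kappa\ge3$ & $\ge\frac13(48\eps)^{-(n-2)/2}$ & $O\bigl(\frac1{\gamma^2\eps^2}+n\ln\frac{n\kappa}{\gamma\eps}\bigr)$\\
None & $\ge\frac14(4\eps)^{-(n-1)}$ & $\ge\frac14(4\eps)^{-(n-1)}$
\end{tabular}
\end{center}

The middle row is our main result (Theorems \ref{thm:main} and \ref{thm:det}). An error bound allows $X$ to have empty interior, as it does under equality constraints. A method may then see only infeasible points, and however close these are to $X$, a single gradient there need not say anything about the center. We show that the quasar inequality is recovered \emph{on average} if the query is the mean of samples from a log-concave distribution (Lemma \ref{lem:key}). The resulting method works in any norm and with stochastic subgradients of $f$. Its number of productive steps has the same order as in \cite{Alkousa}. For $n\ge(\gamma\eps)^{-2}$ its total cost is optimal up to the logarithm when $\kappa\ge\max\{4,\gamma\eps\sqrt n\}$, and up to a constant when $1024n\le\kappa\le\exp(2^n)$. For every $\kappa\ge12$ we prove the weaker lower bound $\Omega(\sqrt{n/\ln n})$.

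The upper bound in the first row adapts arguments for convex optimization with a separation oracle \cite{Dadush,Garber}. Our contribution there is the lower bound, which holds although the output may violate the constraint by $\eps$. For convex losses, Mhammedi \cite{Mhammedi} weakens the dependence on the inner radius of $X$ at the price of a dependence on $n$, but still needs an inner ball. Our second algorithm combines the sampled cutting planes of Bertsimas and Vempala \cite{BV} with the exponential-weights form of mirror descent \cite{Hoeven}.

Gaps between deterministic and randomized methods are known for finding stationary points of general Lipschitz functions \cite{Jordan}, and Kornowski \cite{Kornowski} recently proved an exponential one; see \cite{Ding} for the constrained case. Our gap concerns global minimization. Lee and Valiant \cite{LeeValiant} defeat gradient methods on star-convex functions with exponentially large derivatives, by placing the center away from all lines through two queries. We use that idea in high dimension with Lipschitz constant one. Other borrowed constructions are credited where they appear.

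Section \ref{sect:basics} states the problem and collects the tools. Section \ref{sect:alg} presents the two algorithms and their analysis. Section \ref{sect:lower} proves the lower bounds, and Section \ref{sect:concl} records what remains open.

\section{Fundamentals}\label{sect:basics}

Let $\|\cdot\|$ be a norm on $\R^n$ with dual norm $\|\cdot\|_*$. Let $Q$ be a convex body, that is, a compact convex set with non-empty interior. Let $d:Q\to[0,1]$ be a continuously differentiable, $1$-strongly convex prox-function. Strong convexity at midpoints gives $\operatorname{diam}Q\le\sqrt8<3$. Put
\begin{gather*}
V(y,x)=d(y)-d(x)-\langle\nabla d(x),y-x\rangle,\\
\Mirr_x(p)=\arg\min_{u\in Q}\{\langle p,u\rangle+V(u,x)\}.
\end{gather*}
For $z=\Mirr_x(p)$ and $y\in Q$ we have the standard inequality \cite{Bayandina}
\begin{equation}\label{eq:md}
V(y,x)-V(y,z)\ge\langle p,x-y\rangle-\tfrac12\|p\|_*^2 .
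\end{equation}

\textbf{Problem setting.} Let $f,g:\R^n\to\R$ be $1$-Lipschitz, with $g$ convex. We consider
\begin{equation}\label{eq:problem}
f_*=\min_{x\in X}f(x),\qquad X=\{x\in Q:g(x)\le0\}\ne\emptyset .
\end{equation}
Several constraints are handled by taking their maximum. If the Lipschitz constants are at most $M$ and $d$ has range $\Theta_0^2$, rescaling replaces $\eps,\sigma,\kappa$ below by $\eps/(M\Theta_0)$, $\sigma/(M\Theta_0)$, $M\kappa$. We write $\partial f$ for the Clarke subdifferential \cite{Clarke}.

\begin{definition}
Let $\gamma\in(0,1]$. The function $f$ is \emph{$\gamma$-quasar convex on $X$}, with center $x_*\in\arg\min_Xf$, if
\begin{equation}\label{eq:quasar}
\langle v,x-x_*\rangle\ge\gamma(f(x)-f_*)\qquad\forall x\in X,\ v\in\partial f(x).
\end{equation}
\end{definition}

We assume \eqref{eq:quasar} throughout. If it holds with $\gamma=1$, it holds with every $\gamma$. Define the contractions $H_\tau x=x_*+e^{-\tau}(x-x_*)$ for $\tau\ge0$. For $x\in X$, the Clarke chain rule and \eqref{eq:quasar} show that $u(\tau)=f(H_\tau x)-f_*$ satisfies $u'\le-\gamma u$ almost everywhere. Hence
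\begin{equation}\label{eq:ray}
f(H_\tau x)-f_*\le e^{-\gamma\tau}(f(x)-f_*)\qquad\forall x\in X,\ \tau\ge0 .
\end{equation}

We consider two constraint qualifications. The \emph{Slater condition} with margin $\sigma>0$ is
\begin{equation}\label{eq:slater}
g(\bar x)\le-\sigma\quad\text{for some (unknown) }\bar x\in Q .
\end{equation}
The \emph{error bound} with constant $\kappa\ge1$ is
\begin{equation}\label{eq:eb}
\dist(x,X)\le\kappa\max\{g(x),0\}\qquad\forall x\in Q .
\end{equation}
Moving from $x$ towards $\bar x$ shows that \eqref{eq:slater} implies \eqref{eq:eb} for any $\kappa\ge\operatorname{diam}Q/\sigma$. An error bound also holds for every consistent finite system of linear equations and inequalities on a polytope \cite{Hoffman}.

The oracle at $x\in Q$ returns $f(x)$, $g(x)$ and subgradients $\nabla f(x)\in\partial f(x)$, $\nabla g(x)\in\partial g(x)$. These are chosen by a fixed measurable rule, and $\nabla f(x)$ is the gradient wherever $f$ is differentiable. Our algorithms need less about $f$, namely a stochastic subgradient, drawn afresh at each call, with
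\begin{equation}\label{eq:stoch}
\E\,\nabla f(x,\xi)=\nabla f(x),\qquad\|\nabla f(x,\xi)\|_*\le1\ \text{ a.s.}
\end{equation}
Let $\eps\in(0,1]$. A point $\hat x\in Q$ is an \emph{$\eps$-solution} if $f(\hat x)-f_*\le\eps$ and $g(\hat x)\le\eps$.

We will use two known properties of log-concave measures.

\begin{lemma}\label{lem:lc}
Let $\mu$ have density proportional to $e^{-U}$ on a convex body, where $U$ is continuous and $\beta$-strongly convex. Let $c$ and $\Sigma$ be its mean and covariance, and put $|z|_\Sigma=\langle\Sigma^{-1}z,z\rangle^{1/2}$. Then, for all $x$ and all $s\neq0$,
\begin{gather}
\mu\{y:\langle s,y-x\rangle\le0\}\le1-1/e+|x-c|_\Sigma,\label{eq:cut}\\
\ln\int e^{\langle s,y-c\rangle}\,\mu(dy)\le\frac{\|s\|_*^2}{2\beta}.\label{eq:mgf}
\end{gather}
\end{lemma}

\begin{proof}
Marginals of log-concave functions are log-concave \cite{Prekopa}. A real log-concave variable with mean $0$ and variance $1$ is positive with probability at least $1/e$ and has density at most $1$ \cite{LV}. Applied to the standardization of $\langle s,y\rangle$, this gives \eqref{eq:cut}.

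The function $U(y)-\beta\langle s,y\rangle^2/(2\|s\|_*^2)$ is convex. So the density of $t=\langle s,y\rangle$ is a log-concave function times $\exp(-\beta t^2/(2\|s\|_*^2))$, and the same is true of its exponential tilts. Such densities have variance at most $\|s\|_*^2/\beta$ \cite{BL}. This bounds the second derivative of the logarithm of the moment generating function, and \eqref{eq:mgf} follows.
\end{proof}

\section{Switching Algorithms for Problems That Are Quasar Convex on the Feasible Set}\label{sect:alg}

In both algorithms, $I$ and $J$ are the sets of productive and non-productive steps. We write $\Delta_k=f(x_k)-f_*$, and $\E_k$, $\PP_k$ for expectation and probability given the steps before step $k$.

\subsection{Mirror Descent Under the Slater Condition}

With a Slater point it is enough to test exact feasibility and to shorten the non-productive steps, as in \cite{Garber}.

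\begin{alg}\label{alg:slater}
Set $N=\lceil4/(\gamma\eps)^2\rceil$, $h=N^{-1/2}$, $h'=h\sigma/6$ and $x_0=\arg\min_Qd$. For $k=0,1,\ldots$ do the following.

\textbf{If} $g(x_k)\le0$, set $x_{k+1}=\Mirr_{x_k}(h\nabla f(x_k,\xi_k))$ and add $k$ to $I$.

\textbf{If} $g(x_k)>0$, set $x_{k+1}=\Mirr_{x_k}(h'\nabla g(x_k))$ and add $k$ to $J$.

\textbf{Stop} when $|I|=N$, and output $\hat x=x_k$ for a uniformly random $k\in I$.
\end{alg}

\begin{theorem}\label{thm:slater}
Assume \eqref{eq:quasar}, \eqref{eq:slater} and \eqref{eq:stoch}. Then Algorithm \ref{alg:slater} satisfies $\E|J|\le144N/\sigma^2$, $\hat x\in X$ and $\E f(\hat x)-f_*\le\eps$. With exact subgradients the iterates are deterministic, and the best productive iterate is an $\eps$-solution.
\end{theorem}

\begin{proof}
Let $y=x_*+\frac h6(\bar x-x_*)$ and $V_k=V(y,x_k)$. Then $g(y)\le-h'$, $\|y-x_*\|\le h/2$ and $V_0\le1$. For $k\in J$, \eqref{eq:md} and the convexity of $g$ give $V_k-V_{k+1}\ge h'^2/2$. For $k\in I$, \eqref{eq:md} and \eqref{eq:quasar} give $\E_k[V_k-V_{k+1}]\ge h(\gamma\Delta_k-h)$, where $\Delta_k\ge0$. Summing and using monotone convergence, we obtain
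\[
\frac{h'^2}2\,\E|J|+h\gamma\,\E\sum_{k\in I}\Delta_k\le1+Nh^2=2 .
\]
Thus $\E|J|\le4/h'^2$ and $\E f(\hat x)-f_*\le2/(\gamma\sqrt N)\le\eps$.
\end{proof}

\subsection{A Randomized Method Under an Error Bound}

Let $X_\eta=\{x\in Q:g(x)\le\eta\}$, and consider the slack in the quasar inequality,
\[
\varphi(x)=\langle\nabla f(x),x-x_*\rangle-\gamma(f(x)-f_*).
\]
We have $|\varphi|\le6$ on $Q$. The slack may be negative and of order one arbitrarily close to $X$. The next lemma shows that its average over nearly feasible queries is nevertheless almost non-negative.

\begin{lemma}\label{lem:key}
Let $\eta,\delta>0$ be such that $\dist(y,X)\le\delta$ for all $y\in X_\eta$. Let $P\subset Q$ be a convex body containing $x_*$. Let $\mu$ have density proportional to $e^{-U}$ on $P$, where $U$ is convex and $\sup_PU-\inf_PU\le\Omega$. If $x$ is the mean of $K$ independent samples from $\mu$ and $\Lambda=K(n+\Omega)$, then
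\[
\E\bigl[\varphi(x)\mathbf 1\{x\in X_\eta\}\bigr]\ge-4\sqrt{6\delta\Lambda}\;\PP(x\in X_\eta).
\]
\end{lemma}

\begin{proof}
Let $\nu$ be the law of $x$ restricted to $X_\eta$, let $|\nu|$ be its mass, and let $\nu_\tau$ be its image under $H_\tau$.

We first compare $\nu_\tau$ with $\nu$. Let $p$ be the density of $\mu$. For $y\in P$, convexity gives $H_\tau y\in P$ and $U(H_\tau y)\le U(y)+\tau\Omega$. The density of the image of $\mu$ at the point $H_\tau y$ is therefore
\[
e^{n\tau}p(y)\le e^{\tau(n+\Omega)}p(H_\tau y).
\]
The map $H_\tau$ commutes with taking means. Passing to $K$-fold products shows that the law of $H_\tau x$ is at most $e^{\tau\Lambda}$ times the law of $x$. Moreover $H_\tau X_\eta\subset X_\eta$, because $X_\eta$ is convex and contains $x_*$. Hence $\nu_\tau\le e^{\tau\Lambda}\nu$. So $\nu-e^{-\tau\Lambda}\nu_\tau$ is a non-negative measure of mass $(1-e^{-\tau\Lambda})|\nu|\le\tau\Lambda|\nu|$. Since $|\varphi|\le6$, we get
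\begin{equation}\label{eq:compare}
\int\varphi\,d\nu\ge\int\varphi(H_\tau y)\,\nu(dy)-12\tau\Lambda|\nu| .
\end{equation}

Next we integrate along rays. The measure $\nu$ is absolutely continuous. By the theorems of Rademacher and Fubini, for $\nu$-almost every $y$ the function $f$ is differentiable at $H_\tau y$ for almost every $\tau$. At those $\tau$, the derivative of $e^{\gamma\tau}(f(H_\tau y)-f_*)$ is $-e^{\gamma\tau}\varphi(H_\tau y)$. Thus, for $a>0$,
\begin{equation}\label{eq:integral}
\int_0^ae^{\gamma\tau}\varphi(H_\tau y)\,d\tau=f(y)-f_*-e^{\gamma a}(f(H_ay)-f_*)\ge-2\delta .
\end{equation}
For the last inequality, replace $y$ by a nearest point of $X$. This changes the middle expression by at most $\delta+e^{(\gamma-1)a}\delta\le2\delta$, and makes it non-negative by \eqref{eq:ray}.

Multiply \eqref{eq:compare} by $e^{\gamma\tau}$, integrate over $[0,a]$, and divide by $\int_0^ae^{\gamma\tau}d\tau\ge a$. By \eqref{eq:integral},
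\[
\int\varphi\,d\nu\ge-\Bigl(\frac{2\delta}a+12a\Lambda\Bigr)|\nu| .
\]
It remains to take $a=\sqrt{\delta/(6\Lambda)}$.
\end{proof}

The algorithm maintains a distribution of this kind. A productive step tilts it, and a non-productive step cuts its support.

\begin{alg}\label{alg:main}
Set $P_0=Q$, $G_0=0$ and
\begin{gather*}
N=\lceil16/(\gamma\eps)^2\rceil,\qquad h=N^{-1/2},\qquad\beta=16\,n\ln(nN\kappa),\\
K=\lceil576\,n\beta^2N^2\rceil,\qquad\delta=(27\beta N)^{-4},\qquad\eta=\delta/\kappa .
\end{gather*}
For $k=0,1,\ldots$, let $\mu_k$ have density proportional to $\exp(-\beta d(y)-\beta h\langle G_k,y\rangle)$ on $P_k$, and let $x_k$ be the mean of $K$ independent samples from $\mu_k$.

\textbf{If} $g(x_k)\le\eta$, add $k$ to $I$ and set
\[
G_{k+1}=G_k+\nabla f(x_k,\xi_k),\qquad P_{k+1}=P_k .
\]

\textbf{If} $g(x_k)>\eta$, add $k$ to $J$ and set
\[
G_{k+1}=G_k,\qquad P_{k+1}=\{y\in P_k:\langle\nabla g(x_k),y-x_k\rangle\le0\}.
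\]

\textbf{Stop} when $|I|=N$, and output $\hat x=x_k$ for a uniformly random $k\in I$.
\end{alg}

The distribution $\mu_k$ is explicit, so sampling from it uses no oracle calls.

\begin{theorem}\label{thm:main}
Assume \eqref{eq:quasar}, \eqref{eq:eb} and \eqref{eq:stoch}. Then Algorithm \ref{alg:main} stops almost surely, with
\[
|I|=\Bigl\lceil\frac{16}{\gamma^2\eps^2}\Bigr\rceil,\qquad\E|J|\le400\,n\ln(nN\kappa).
\]
Its output satisfies $\E f(\hat x)-f_*\le\eps$, $g(\hat x)\le\eps$ and $\dist(\hat x,X)\le\delta$.
\end{theorem}

\begin{proof}
By \eqref{eq:eb}, every point of $X_\eta$ is within $\delta$ of $X$. As $\eta\le\eps$, this gives the last two assertions. By the convexity of $g$, every $P_k$ contains $X_\eta$. Also $\|G_k\|_*\le N$. We track the potential
\[
Z_k=\int_{P_k}\exp\bigl(-\beta d(y)-\beta h\langle G_k,y-x_*\rangle\bigr)\,dy .
\]

\emph{Total decrease.} The set $x_*+\frac\eta3(Q-x_*)$ lies in $X_\eta$. On it, $d(y)+h\langle G_k,y-x_*\rangle\le1+\eta\sqrt N\le2$. Since $Z_0\le\operatorname{vol}Q$, it follows that $\ln(Z_0/Z_k)\le n\ln(3/\eta)+2\beta$. Put $S=nN\kappa\ge16$. Then $\ln S\le S/5$, so $27\beta N\le87nNS$ and $3/\eta\le3\cdot87^4S^8\le S^{15}$. Therefore
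\begin{equation}\label{eq:budget}
\ln(Z_0/Z_k)\le3\beta\qquad\text{for all }k .
\end{equation}

\emph{Decrease in one step.} Let $c_k,\Sigma_k$ be the mean and covariance of $\mu_k$. Put $\zeta_k=|x_k-c_k|_{\Sigma_k}$ and $\ell_k=\ln(Z_k/Z_{k+1})$. We have $\E_k\zeta_k^2=n/K$, so $\E_k\zeta_k\le h^2/(24\beta)$. A functional of dual norm one has variance at most $9$ under $\mu_k$, so $\|x_k-c_k\|\le3\zeta_k$. By \eqref{eq:cut} and \eqref{eq:mgf} respectively,
\begin{align*}
\ell_k&\ge1/e-\zeta_k&&\text{if }k\in J,\\
\ell_k&\ge\beta h\bigl(\langle\nabla f(x_k,\xi_k),x_k-x_*\rangle-h/2\bigr)-3\beta h\zeta_k&&\text{if }k\in I .
\end{align*}
In both lines the coefficient of $\zeta_k$ is at most $4\beta$. These terms therefore cost, in conditional expectation, at most
\[
\frac{h^2}6\le\frac16\,\PP_k(k\in J)+\frac{\beta h^2}6\,\PP_k(k\in I).
\]

Lemma \ref{lem:key} applies to $\mu_k$ with $\Omega=\beta(1+3\sqrt N)$. Since $n\le\beta$ and $N\ge16$, we have $\Lambda\le K\beta N\le577\beta^4N^3$. Since $864\cdot577\le27^4$, this gives $4\sqrt{6\delta\Lambda}\le h/3$. By \eqref{eq:stoch} and the lemma,
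\[
\E_k\bigl[\langle\nabla f(x_k,\xi_k),x_k-x_*\rangle\mathbf 1\{k\in I\}\bigr]\ge\E_k\bigl[(\gamma\Delta_k-h/3)\mathbf 1\{k\in I\}\bigr].
\]
Combining these estimates with $1/e-1/6\ge1/5$, we obtain
\begin{equation}\label{eq:step}
\E_k\ell_k\ge\tfrac15\,\PP_k(k\in J)+\beta h\,\E_k\bigl[(\gamma\Delta_k-h)\mathbf 1\{k\in I\}\bigr].
\end{equation}

\emph{Summation.} Let $I_t,J_t$ be the parts of $I,J$ with indices below $t$. By \eqref{eq:budget} and \eqref{eq:step},
\[
\tfrac15\,\E|J_t|+\beta h\,\E\sum_{k\in I_t}(\gamma\Delta_k-h)\le3\beta .
\]
For $k\in I$ we have $\gamma\Delta_k\ge-\delta\ge-h$, so the second term is at least $-2\beta$. Hence $\E|J|\le25\beta$, and the algorithm stops almost surely. Letting $t\to\infty$ and using bounded convergence, we find
\[
\gamma\,(\E f(\hat x)-f_*)\le h+\frac3{hN}=4h\le\gamma\eps .\qedhere
\]
\end{proof}

\begin{remark}
The same proof covers a H\"older error bound $\dist(x,X)\le\kappa\max\{g(x),0\}^{1/r}$ with $r\ge1$. Take $S=rnN\kappa$, $\beta=16rn\ln S$ and $\eta=(\delta/\kappa)^r$. Then $3/\eta\le S^{15r}$, so \eqref{eq:budget} still holds, and $\E|J|\le400rn\ln S$.
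\end{remark}

\section{Lower Complexity Bounds}\label{sect:lower}

In this section the norm is Euclidean, $Q$ is the unit ball, $n\ge3$, $0<\eps\le1/100$ and $\gamma\in(0,1]$. Let $\mathcal A$ be the class of all problems \eqref{eq:problem} satisfying \eqref{eq:quasar}, each with an exact oracle as in Section \ref{sect:basics}. Let $\mathcal S_\sigma$ and $\mathcal E_\kappa$ be the subclasses satisfying \eqref{eq:slater} and \eqref{eq:eb}.

We count the output of a method as its last call. For a class $\mathcal C$, let $\Det(\mathcal C)$ be the least $T$ such that some deterministic method finds an $\eps$-solution of every problem in $\mathcal C$ within $T$ calls. Define $\Ran(\mathcal C)$ in the same way for randomized methods that succeed on every problem with probability greater than $1/2$. By conditioning on the random seed, $\Ran(\mathcal C)>T$ follows if there is a random problem on which every deterministic $T$-call method fails with probability at least $1/2$. The letter $c$ denotes positive absolute constants.

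Our first tool keeps all queries infeasible. It is a variant of the bisection constructions in \cite{NY,Braun}, with control of the slopes.

\begin{lemma}\label{lem:hide}
Let $p,L\ge1$ be integers, $\lambda\in[1/2,1)$, $q=(1-\lambda)/2$ and $\delta_0=\lambda^Lq^{L-1}/(6\sqrt p)$. There are a random point $\theta\in\R^p$ with $\|\theta\|\le1/3$ and a random convex $1$-Lipschitz function $\psi$, with a first-order oracle, such that
\begin{equation}\label{eq:psi}
\lambda^L\|a-\theta\|_\infty\le\psi(a)\le\|a-\theta\|_\infty\qquad\forall a\in\R^p .
\end{equation}
For any deterministic procedure making $T$ calls to this oracle, with probability at least $1-2T/(pL)$ all returned values are at least $\delta_0$.
\end{lemma}

\begin{proof}
Put $r_i=q^{i-1}/(4\sqrt p)$ and $R_i=\sum_{l=i+1}^Lr_l$, so that $R_i\le\frac{1-\lambda}{1+\lambda}r_i\le r_i/3$. Take independent uniform signs $\omega_{j,i}$ for $1\le j\le p$, $1\le i\le L$. Let $c_{j,i}=\sum_{l\le i}\omega_{j,l}r_l$, $\theta_j=c_{j,L}$, and
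\[
\psi=\max_{j,i}\psi_{j,i},\qquad\psi_{j,i}(a)=\lambda^i\bigl(|a_j-c_{j,i}|-R_i\bigr).
\]
The oracle differentiates the lexicographically first maximal term, taking $\operatorname{sign}0=0$. We have $|\theta_j|\le1/(3\sqrt p)$ and $\psi_{j,i}(a)\le\lambda^i|a_j-\theta_j|$, with equality for $i=L$. This gives \eqref{eq:psi}.

We reveal the signs of each row $j$ in order, as they are needed. Consider a call at $a$. If $i$ is the first hidden index of row $j$, put
\[
B_j=\lambda^i\bigl(|a_j-c_{j,i-1}|+r_i-R_i\bigr)\ge\delta_0 .
\]
Then $\psi_{j,i}(a)\le B_j$, with equality for at least one value of $\omega_{j,i}$. For $l>i$ and all values of the hidden signs,
\[
\psi_{j,l}(a)\le\lambda^{i+1}\bigl(|a_j-c_{j,i-1}|+r_i+R_i\bigr)\le B_j .
\]
In particular, $B_j$ does not increase when a sign is revealed.

In the ordered list of terms, replace the undetermined terms of each row by the single entry $B_j$. If the first maximal entry is a determined term, it gives the oracle's answer. If it is some $B_j$, reveal the next sign of row $j$ and repeat. Each revealed sign ends this scan with conditional probability at least $1/2$. So $T$ calls reveal at most $2T$ signs in expectation. With probability at least $1-2T/(pL)$ some sign is never revealed. In that case every returned value was at least some $B_j\ge\delta_0$.
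\end{proof}

Two elementary facts will each be used twice. The first flattens an objective at infeasible points; compare \cite{Jordan}.

\begin{lemma}\label{lem:mask}
\textup{(a)} Let $F$ be $\frac12$-Lipschitz, $A\in\R$, $\delta_0>0$ and $s=\frac12\max\{g-\delta_0/2,0\}$. Then $f=\operatorname{median}\{F-s,A,F+s\}$ is $1$-Lipschitz and equals $F$ near $X$. It equals $A$ near every $x$ with $g(x)\ge\delta_0$ and $|F(x)-A|<g(x)/4$.

\textup{(b)} Let $C\subset\R^{n-1}$ be a closed convex cone, $|\theta|\le1/3$ and $X=(\{\theta\}\times C)\cap Q$. Then $\dist((t,b),X)\le\dist(b,C)+\frac32|t-\theta|$ for all $(t,b)\in Q$.
\end{lemma}

\begin{proof}
(a) A median of $1$-Lipschitz functions is $1$-Lipschitz. We have $s=0$ where $g<\delta_0/2$, and $s\ge g/4$ where $g\ge\delta_0$. On the open set $\{|F-A|<s\}$ the median is $A$.

(b) Project $b$ onto $C$, which does not increase its norm. Replace $t$ by $\theta$, and shrink the projection radially until the point is in $Q$. The last move has length at most $\max\{\sqrt{1-t^2}-\sqrt{1-\theta^2},0\}\le|t-\theta|/2$.
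\end{proof}

\subsection{Deterministic Methods Under an Error Bound}

\begin{theorem}\label{thm:det}
For $\kappa\ge3$ we have $\Det(\mathcal E_\kappa)\ge\frac13(48\eps)^{-(n-2)/2}$.
\end{theorem}

\begin{proof}
Consider a deterministic method with $T$ calls, where $8T^2(48\eps)^{n-2}<1$. Write $x=(t,b)\in\R\times\R^{n-1}$. Take $\psi$ from Lemma \ref{lem:hide} with $p=1$, $L=4T$, $\lambda=2^{-1/L}$, and let $g(x)=\psi(t)$. Then $X=\{x\in Q:t=\theta\}$. By \eqref{eq:psi} and Lemma \ref{lem:mask}(b), the error bound holds with constant $3$. Run the method with the constant objective $2\eps$. Fix a realization of $\psi$ for which all queries $x_i=(t_i,b_i)$ have $g(x_i)\ge\delta_0$.

Choose at most $T^2$ lines in $\R^{n-1}$ so that every pair $b_i,b_j$, including $i=j$, lies on one of them. Put $\rho=12\eps$. The points of the ball $\{\|w\|\le1/2\}$ within $\rho$ of a given line are covered by at most $2/\rho$ balls of radius $2\rho$. They thus occupy a fraction at most $8(4\rho)^{n-2}$ of its volume. Hence some $w$ with $\|w\|\le1/2$ is at distance at least $\rho$ from all the lines.

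Let $z_i=b_i-w$, $e_i=z_i/\|z_i\|$ and $\alpha_i=2\eps/\|z_i\|\le1/6$. Computing the area of the triangle $0,z_i,z_j$ in two ways gives
\[
\rho\|z_i-z_j\|\le\|z_i\|\|z_j\|\sin\angle(z_i,z_j)\le\|z_i\|\|z_j\|\|e_i-e_j\| .
\]
Therefore $|\alpha_i-\alpha_j|\le\|e_i-e_j\|/6$. It follows that the function
\[
F(t,w+z)=\max\Bigl\{0,\ \max_i\Bigl(\alpha_i\|z\|-\tfrac16\bigl\|z-\|z\|e_i\bigr\|\Bigr)\Bigr\}
\]
satisfies $F(x_j)=2\eps$ for every $j$. It is $\frac12$-Lipschitz, non-negative and positively homogeneous about $x_*=(\theta,w)\in X$. Euler's identity $\langle\nabla F(x),x-x_*\rangle=F(x)$ holds at points of differentiability. By taking limits and convex combinations, it holds for all Clarke subgradients.

Apply Lemma \ref{lem:mask}(a) with $A=2\eps$. The resulting $f$ satisfies \eqref{eq:quasar} with $\gamma=1$ and $f_*=0$, and it equals $2\eps$ near every $x_i$. On the problem $(f,g)$ the method repeats the same run, and its output has error $2\eps$.
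\end{proof}

\subsection{Randomized Methods Under a Weak Error Bound or None}

\begin{theorem}\label{thm:weak}
We have $\Ran(\mathcal A)\ge\frac14(4\eps)^{-(n-1)}$. For $\kappa\ge1024n$,
\[
\Ran(\mathcal E_\kappa)\ge\min\Bigl\{\frac{n\ln\kappa}{100},\ \frac14(4\eps)^{-n/2}\Bigr\}.
\]
\end{theorem}

\begin{proof}
Write $x=(a,b)\in\R^p\times\R^{n-p}$. Take $\psi$ from Lemma \ref{lem:hide} with $\lambda=1/2$, so that $\delta_0=\frac238^{-L}/\sqrt p$. Independently, take $w$ uniform in the ball of radius $1/2$ in $\R^{n-p}$. Let
\[
f(x)=\min\{2\eps,\|b-w\|\},\qquad g(x)=\max\{\psi(a),\tfrac{\delta_0}2\|b-w\|\}.
\]
Then $X=\{(\theta,w)\}$ and \eqref{eq:quasar} holds. The error bound holds with constant $2^L\sqrt p+2/\delta_0\le4\cdot8^L\sqrt p$.

Suppose that $T\le\min\{pL/8,\frac14(4\eps)^{-(n-p)}\}$. Run a $T$-call method with objective $2\eps$ and constraint $\psi(a)$. This run is independent of $w$. With probability at least $1-\frac14-T(4\eps)^{n-p}\ge\frac12$, all its queries have $\psi(a)\ge\delta_0$ and $\|b-w\|>2\eps$. The second term of $g$ is less than $\delta_0$ on $Q$. So on this event the run is also the run on $(f,g)$, and it fails.

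For the first assertion take $p=1$ and $L$ large. For the second take $p=\lfloor n/2\rfloor\ge n/3$ and $L=\lfloor\log_8(\kappa/(4\sqrt n))\rfloor\ge\log_8\sqrt\kappa$.
\end{proof}

The first bound persists if the problem is only required to have some strictly feasible point. Indeed, after subtracting $\eps\delta_0/2$ from $g$, the feasible set lies in $\{\|b-w\|\le\eps\}$, near which $f$ is convex.

\subsection{Randomized Methods Under a Constant Error Bound}

Even a well-conditioned constraint does not allow a dimension-free rate. The functions $W_l$ below are modelled on the wall function of \cite{Bubeck}.

\begin{theorem}\label{thm:const}
For $\kappa\ge12$ we have $\Ran(\mathcal E_\kappa)\ge c\sqrt{n/\ln n}$, even if $f$ is required to be linear near $X$.
\end{theorem}

\begin{proof}
Let $m$ be the largest even integer with $m^2\le n/(128\ln n)$. We may assume $m\ge10$, since otherwise the claim is trivial for small $c$. We show that $T=m/2$ calls do not suffice.

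\emph{The problem.} Write $x=(t,b)\in\R\times\R^{n-1}$. Take $\psi$ from Lemma \ref{lem:hide} with $p=1$, $L=8T$, $\lambda=2^{-1/L}$. Independently, take a uniformly random orthonormal system $u_1,\dots,u_m$ in $\R^{n-1}$. Put $a_j=\langle u_j,b\rangle$ and $a_{m+1}=0$. Let $C$ be the cone of those $b\in\operatorname{span}\{u_j\}$ with $a_1\ge\dots\ge a_m\ge0$.

Let $D_l(b)$ be the distance from $(a_1,\dots,a_l)$ to the cone of non-negative non-increasing vectors in $\R^l$, and let $D_0=0$. Appending a zero to such a vector shows that $D_l\le D_{l-1}+|a_l|$. For $1\le l\le m+1$ define
\begin{gather*}
\mathcal Z_l=\bigl\{z:\|z\|\le1,\ \ \langle z,u_j\rangle=0\ (j<l),\ \ |\langle z,u_j\rangle|\le1/m\ (l\le j\le m)\bigr\},\\
W_l(b)=\max_{z\in\mathcal Z_l}\langle z,b\rangle,\qquad\Gamma_l=\tfrac13e^{-(l-1)/m}\bigl(D_{l-1}+W_l-a_l\bigr).
\end{gather*}
Let $g(x)=\max\{\psi(t),\Gamma_1(b),\dots,\Gamma_{m+1}(b)\}$, which is convex and $1$-Lipschitz. The oracle uses the first maximal term. It takes the maximizer $z$ of least norm as the subgradient of $W_l$, and the subgradient of least norm for $D_{l-1}$.

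On $C$ we have $D_{l-1}=0$ and $W_l\le\frac1m\sum_{j\ge l}a_j\le a_l$, so all $\Gamma_l\le0$. Everywhere, $\Gamma_{m+1}(b)\ge\dist(b,C)/9$. Hence $X=(\{\theta\}\times C)\cap Q$, and Lemma \ref{lem:mask}(b) gives the error bound with constant $12$. Define $f$ by Lemma \ref{lem:mask}(a) with $A=0$ and
\[
F(x)=-\frac1{2\sqrt m}\sum_{j=m/2+1}^ma_j .
\]
Then $f$ is linear near $X$, so \eqref{eq:quasar} holds. The feasible point $(\theta,\sum_ju_j/(2\sqrt m))$ shows that $f_*\le-1/8$.

\emph{A reference run.} Answer the $i$th call with the zero objective and with a simplified constraint. In it, discard the terms $\Gamma_l$ with $l>i$, and drop the conditions with $j\ge i$ from the remaining sets $\mathcal Z_l$. This answer depends only on the query, the answer for $\psi$, and $u_1,\dots,u_i$.

Let $(t,b)$ be the $i$th query, and let $r$ be the component of $b$ orthogonal to $u_1,\dots,u_{i-1}$. Put $\tau=1/(4m)$. Call the query \emph{typical} if $\psi(t)\ge\delta_0$ and $|a_j|\le\tau\|r\|$ for all $j\ge i$. Given $\psi,u_1,\dots,u_{i-1}$, the query is fixed, and each later $u_j$ is uniform on the unit sphere of a subspace of dimension at least $n/2$. The spherical cap bound gives
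\[
\PP(|a_j|>\tau\|r\|)\le2e^{-n\tau^2/4}\le2n^{-2}.
\]
Take a union bound, and apply Lemma \ref{lem:hide} conditionally on the $u_j$. All $T$ queries are then typical with probability at least $1-m^2/n^2-1/4\ge1/2$.

\emph{Typical queries receive their true answers.} Let $l\le i$. In the simplified problem for $W_l$, consider the maximizer of least norm. Its component orthogonal to $u_1,\dots,u_{i-1}$ is a multiple of $r$ of norm at most one. It therefore satisfies the dropped conditions, and it is also the true maximizer of least norm. In particular, $W_i=\|r\|$.

Put $B=D_{i-1}+\|r\|$. For $l>i$ we have
\[
D_{l-1}+W_l-a_l\le(1+(l-i+1)\tau)B,\qquad D_{i-1}+W_i-a_i\ge(1-\tau)B .
\]
The ratio of the two coefficients is at most $e^{4(l-i)\tau}=e^{(l-i)/m}$. Hence $\Gamma_l\le\Gamma_i$, and the answer for $g$ is the true one.

Finally, $g\ge\max\{\delta_0,\Gamma_i\}\ge\max\{\delta_0,\|r\|/12\}$. Since $i\le m/2$ and $m\ge10$, we have $|F|\le\|r\|/(16\sqrt m)<g/4$. So $f$ vanishes near the query. With probability at least $1/2$, the reference run is thus the true run, and its output has error at least $1/8$.
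\end{proof}

\subsection{Randomized Methods Under the Slater Condition}

\begin{theorem}\label{thm:slaterlow}
For $0<\sigma\le1/2$ we have $\Ran(\mathcal S_\sigma)\ge c\min\{n,(\gamma\sigma\eps)^{-2}\}$. For $\gamma=1$ this holds even if $f$ is required to be affine near $X$.
\end{theorem}

\begin{proof}
Set
\[
t_*=5\gamma\eps,\quad m=\min\{n-1,\lfloor(4\sigma t_*)^{-2}\rfloor\},\quad s=\frac1{2t_*\sqrt m},\quad A=\frac{(1-\gamma)t_*}{2\gamma}.
\]
Note that $s\ge2\sigma$. The functions will depend only on the first $m+1$ coordinates $(t,a)\in\R\times\R^m$. Take $\omega$ uniform in $\{\pm1\}^m$. Put $y=\langle\omega,a\rangle/\sqrt m$ and $\chi(y)=\min\{1,\max\{2-4y,0\}\}$. Define
\begin{align*}
g&=\max\Bigl\{t-t_*,\ \max_j\frac{st-\omega_ja_j}{1+s}\Bigr\},\\
2f&=t_*-\min\bigl\{t,\ t_*\max\{1/2,4y\}\bigr\}+A\chi(y).
\end{align*}
Both $f$ and $g$ are $1$-Lipschitz, and $g(-1,0)=-s/(1+s)\le-\sigma$.

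On $X$ we have $t\le t_*$ and $t\le2t_*y$, hence $t<t_*\max\{1/2,4y\}$. Thus $2f=t_*-t+A\chi(y)$ near $X$, which is affine if $\gamma=1$. The feasible point $x_*=(t_*,\omega/(2\sqrt m))$ attains $f_*=0$. For $x\in X$ and $v\in\partial f(x)$ there is $\chi'\in\partial\chi(y)$ such that
\[
2\langle v,x-x_*\rangle=t_*-t+A\,(y-1/2)\,\chi' .
\]
If $y>1/4$, this equals $2f(x)$. If $y\le1/4$, then $t\le t_*/2$, and it is at least
\[
t_*-t\ge\gamma(t_*-t)+(1-\gamma)t_*/2=2\gamma f(x).
\]
So \eqref{eq:quasar} holds.

On the open set $\{y<1/8\}$, $f$ coincides with $f_0=\frac12(t_*-\min\{t,t_*/2\}+A)$. This function does not depend on $\omega$ and is at least $5\eps/4$. We use the same subgradient rule for $f$ and $f_0$ there. It now suffices to show that a run of $T\le m/4096$ calls on $(f_0,g)$ stays in $\{y<1/8\}$ with probability at least $1/2$.

To answer a call for $g$, inspect the coordinates in order of decreasing $|a_j|$, with ties broken by index, until $\omega_ja_j\le0$. This $j$ attains the inner maximum, and the oracle uses it. If there is no such $j$, all signs have been revealed and any fixed rule may be used. A call reveals at most two new signs in expectation. So more than $m/256$ signs are revealed in total with probability at most $1/8$.

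If at most $m/256$ signs are known before a call, they contribute at most $1/16$ to $y$. By Hoeffding's inequality, the others contribute $1/16$ or more with conditional probability at most $e^{-m/512}$. Since $Te^{-m/512}\le1/8$, the run stays in $\{y<1/8\}$ with probability at least $3/4$.
\end{proof}

We can now compare the upper and lower bounds.

\begin{corollary}
Under the standing assumptions of this section, the following hold with absolute implied constants.
\begin{enumerate}
\item If $\sigma\le1/2$ and $n\ge(\gamma\sigma\eps)^{-2}$, then $\Det(\mathcal S_\sigma)$ and $\Ran(\mathcal S_\sigma)$ are both $\Theta((\gamma\sigma\eps)^{-2})$.
\item If $n\ge(\gamma\eps)^{-2}$ and $\kappa\ge\max\{4,\gamma\eps\sqrt n\}$, then $\Ran(\mathcal E_\kappa)$ is $\Omega(n)$ and $O(n\ln(n\kappa))$.
\item If $n\ge(\gamma\eps)^{-2}$ and $1024n\le\kappa\le\exp(2^n)$, then $\Ran(\mathcal E_\kappa)=\Theta(n\ln\kappa)$.
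\end{enumerate}
\end{corollary}

\begin{proof}
Take $d(x)=\|x\|^2/2$. Part (1) follows from Theorems \ref{thm:slater} and \ref{thm:slaterlow}.

Run Algorithm \ref{alg:main} with accuracy $\eps/4$. We have $f(\hat x)-f_*\ge-\delta\ge-\eps/12$, so by Markov's inequality the output is an $\eps$-solution with probability at least $2/3$. Aborting the run after ten times the bound on its expected length loses probability at most $1/10$. Thus
\[
\Ran(\mathcal E_\kappa)=O\Bigl(\frac1{\gamma^2\eps^2}+n\ln\frac{n\kappa}{\gamma\eps}\Bigr),
\]
which gives the upper bounds in (2) and (3). The lower bound in (2) follows from $\mathcal S_{2/\kappa}\subset\mathcal E_\kappa$ and Theorem \ref{thm:slaterlow}. The one in (3) follows from Theorem \ref{thm:weak}, because $(4\eps)^{-n/2}\ge5^n$.
\end{proof}

\section{Conclusions}\label{sect:concl}

When quasar convexity is known only on the feasible set, the constraint qualification decides whether the problem is tractable. A Slater margin gives a dimension-free rate, and the factor $\sigma^{-2}$ in it is necessary. An error bound gives a number of calls nearly linear in the dimension for randomized methods, and an exponential number for deterministic ones. Without a qualification, all methods need exponentially many calls. None of these effects occurs for objectives that are convex on $Q$.

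Several questions remain. For fixed $\kappa\ge12$, $\gamma$ and $\eps\le1/100$, we locate the randomized complexity only between $\sqrt{n/\ln n}$ and $n\ln n$, up to constants. Our lower bounds are Euclidean, and our algorithms require an exact oracle for $g$. Finally, Algorithm \ref{alg:main} draws polynomially many log-concave samples per step, and it would be useful to reach the same number of oracle calls with cheaper iterations.

\end{document}
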